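# Learning Link-Disjoint Routes under Decoupled Probing: Near-Optimal Regret via Isolated Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how endhosts can learn a minimum-weight set of link-disjoint routes, that is, a unit-capacity single-commodity flow, from independent probes decoupled from routing. General-purpose guarantees pay for the exponential number of flows through a union bound or a Gaussian width. We show that this payment is avoidable. If the optimum is unique, then on every network and under every fixed periodic schedule that measures all links, regret is at most a polylogarithmic factor times the cost of testing a fractional packing of rerouting cycles one at a time, plus a start-up term. For Gaussian weights, the resulting bound in terms of the minimum gap $\Delta_{\min}$ is tight up to logarithms for small gaps, on every network and schedule. For any number of sources with a common destination, each probing one of its own paths per slot, the leading term of the total regret is $\tilde O(N/\Delta_{\min})$ with $N$ independent links, and $\tilde O(NH/\Delta_{\min})$ with correlated links and paths of at most $H$ hops. Both are worst-case optimal up to logarithms, even against adaptive, coordinated probing. With two destinations, regret can be $\Omega(N^2/\Delta_{\min})$ although links are independent and $H$ is constant. The results are information-theoretic: our algorithm may take exponential time.**

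## I. Introduction

Suppose several endhosts must reach a gateway through a network whose link delays are random, with unknown means. He, Goeckel, Raghavendra and Towsley [1] showed that a source which may probe one path while routing on another can keep its regret bounded in time. They left the dependence on network size open: their upper bound is $O(N^4)$ in the number of links, while their lower bound does not grow with $N$. They also set congestion aside, so that each source chooses its path without regard to the others.

We take up both issues in the simplest model of congestion, where a link carries at most one route. Moving one route can now displace a long chain of others, and the number $M$ of joint routings can be exponential in the number of sources. Some suboptimal routing is then likely to look good by chance, which suggests that regret must grow with $\log M$.

We show that it need not. Chance favors a routing when many near-ties have each been resolved in the direction of the noise. An optimum that beats its alternatives by a clear margin cannot be surrounded by such near-ties. A learner can therefore discard candidates because of their position among the other candidates, however well they score. We prove that, for flows, the remaining candidates are too few to overfit.

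### A. Related Work

Decoupled exploration for unstructured bandits is studied in [2], [3]. With coupled probing, routing is a combinatorial semi-bandit, for which the coefficient of $\log T$ is well understood [4]–[6]. For independent links, the remaining terms of those bounds grow with the size of a solution [5] or with a Gaussian width [6]. Under decoupling, terms of this kind are the entire regret.

The closest results concern combinatorial pure exploration [7]. Chen et al. [8] identify the optimum within roughly a factor $\log M$ of the samples needed for the hardest pairwise comparison, and show that this factor is necessary for general set systems. Katz-Samuels et al. [9] replace the union bound by a Gaussian width. They prove that choosing the empirical optimum must pay this width under any fixed allocation. Cao and Krishnamurthy [10] show that the empirical optimum is nearly minimax under uniform sampling when gaps are normalized by Hamming distance. We use unnormalized gaps and, for flows, pay neither $\log M$ nor the width of the full solution set.

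Several tools are borrowed. Lemma A.1 is a directed low-diameter decomposition [11], an idea with roots in [12], and we prove it by the random ordering method of [13]. Our probing schedule is a discrete Kiefer–Wolfowitz design [14] based on Rosenthal's potential [15]. The two-destination construction adapts the gadgets of [16] and, like [8], uses a code. We believe that pruning by isolation and the bound behind it (Theorem 3.3) are new.

### B. Summary of Results

All results assume unit capacities, a unique optimum, and independent probes.

*Few isolated flows:* The single-commodity flows that could be clear optima within a candidate set have small metric entropy at every scale (Theorem 3.3).

*Instance-dependent regret:* Under a fixed schedule, regret is bounded by a sum of pairwise costs, up to logarithms and a start-up term. The optimum is found, up to logarithms, as soon as the hardest single comparison can be decided (Theorem 3.4). Routing on empirical means can be worse by nearly a factor $N$ (Proposition 3.1).

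*A lower bound for every network:* For Gaussian weights and small gaps, the worst-case form of this bound is tight up to logarithms on every network and fixed schedule (Theorem 3.5).

*Many sources:* With one destination, the leading term of the total regret does not grow with the number of sources. Coordinating the probes gains only logarithmic factors in the worst case (Corollary 4.1, Theorem 4.2).

*Two destinations:* A second destination can increase the leading term by nearly a factor $N$ (Theorem 4.3).

Section II gives the model, Section III treats fixed schedules, and Section IV treats multiple sources. Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

The network is a directed multigraph $G=(V,E)$ with $N$ links, $n\le 2N$ nodes and no self-loops. Each node has a prescribed integer net supply. A *flow* is a set of links, identified with a vector in $\{0,1\}^E$, whose out-degree minus in-degree equals the supply at every node. Let $\mathcal F$ be the set of flows, with $|\mathcal F|\ge2$. Examples include systems of link-disjoint paths and bipartite perfect matchings.

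We write $p\oplus q$ for symmetric difference and $y(A)=\sum_{e\in A}y_e$. The *residual graph* $G_p$ is obtained by reversing the links of $p$. A set $q$ is a flow exactly when $q\oplus p$ is *balanced* in $G_p$, meaning that in-degrees equal out-degrees. In that case $q\oplus p$ splits into link-disjoint cycles. Cycles are simple and directed unless stated otherwise.

Link $e$ has unknown mean weight $l_e$. We assume that $\langle l,p\rangle$ has a unique minimizer $p^*$ over $\mathcal F$. The learner routes within a known set $\mathcal P\subseteq\mathcal F$ containing $p^*$. Put $\Delta_q=\langle l,q-p^*\rangle$ and $\Delta_{\max}=\max_{q\in\mathcal P}\Delta_q$.

A cycle $C$ of $G_{p^*}$ is called a *rerouting*, and its cost is $\Delta_C=\Delta_{p^*\oplus C}>0$. Let $\Delta_{\min}=\min_C\Delta_C$. As in [7], let $\Delta_e$ be the least cost of a rerouting through $e$, or $\infty$ if there is none. If $G$ has directed cycles, adding an idle loop counts as a rerouting. For one path in an acyclic network, $\Delta_{\min}$ is exactly the gap of [1].

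### B. Main Problem: Online Flow Routing

A probe follows a path and returns the weight of each of its links. Different probes see independent draws of the weight vector, as in [1]. In slot $t$ the learner routes on some $\hat p(t)\in\mathcal P$ chosen from earlier observations. Its regret is $\mathcal R_T=\sum_{t\le T}\Delta_{\hat p(t)}$.

A *fixed schedule* repeats a *sweep* of $\tau$ slots in which link $e$ is measured $m_e\ge1$ times. We assume that the error $\xi$ in the sample means of one sweep satisfies

$$\mathbb E\exp\langle \xi,v\rangle\le\exp\Big(\tfrac12\sum_e a_ev_e^2\Big)\quad\text{for all }v\in\mathbb R^E,\tag{1}$$

for known $a_e>0$. This holds in the following cases.

| Link weights | $a_e$ |
|---|---|
| Independent, Gaussian with unit variance | $1/m_e$ |
| Independent, in $[0,1]$ | $1/(4m_e)$ |
| Arbitrarily correlated, in $[0,1]$, probes of at most $H$ links | $H/(4m_e)$ |

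The last two follow from Hoeffding's lemma. In the third, a probe along $P$ contributes a term whose squared range is at most $(\sum_{e\in P}|v_e|/m_e)^2\le H\sum_{e\in P}v_e^2/m_e^2$.

If $C$ were the only rerouting, deciding it would take about $a(C)/\Delta_C^2$ sweeps and cost regret about $\tau a(C)/\Delta_C$. This motivates the definitions

$$\theta=\max_C\frac{a(C)}{\Delta_C^2},\qquad \gamma=\min_z\max_{q\in\mathcal P}z(q\oplus p^*),\tag{2}$$

where $z\ge0$ must satisfy $z(C)\ge a(C)/\Delta_C$ for every rerouting $C$. Since $z(q\oplus p^*)\le z(E)$, linear programming duality gives

$$\gamma\le\max\Big\{\sum_C x_C\frac{a(C)}{\Delta_C}:\ x\ge0,\ \sum_{C\ni e}x_C\le1\ \text{ for all }e\Big\}.\tag{3}$$

Thus $\gamma$ charges only for a fractional packing of reroutings, however many reroutings there are. Taking $z_e=a_e/\Delta_e$ also gives

$$\tau\gamma\le\max_{q\in\mathcal P}\sum_{e\in q\oplus p^*}\frac{\tau a_e}{\Delta_e}\le\frac{\rho}{\Delta_{\min}},\qquad \rho=\tau\max_{p,q\in\mathcal P}a(p\oplus q).\tag{4}$$

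Let $\Lambda=\ln(2+N+\theta+a_{\max}/a_{\min})$. The notation $\tilde O$ hides powers of $\Lambda$, and never any dependence on $T$.

## III. Learning under a Fixed Schedule

### A. Routing on Empirical Means

The algorithm OSPR of [1] routes on the path with the least empirical mean. This rule overfits.

*Proposition 3.1:* For every $k\ge1$ and $0<\Delta\le1/400$ there is an acyclic single-source instance with $N=3k$ independent $[0,1]$ links and $\Delta_{\min}=\Delta$ on which the following holds. Suppose probes are chosen in advance, one per slot, and cover all links within $N+1$ slots. Then routing on empirical means has $\sup_T\mathbb E[\mathcal R_T]=\Omega(N^2/\Delta)$.

The instance offers one good path and a chain of $k$ two-way ties. Resolving each tie in favor of the noise makes the chain look better than it is.

### B. Routing on Isolated Flows

*1) Algorithm and Regret Upper Bound:* We first describe what a clear optimum looks like.

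*Definition 3.2:* Let $Q\subseteq\mathcal F$ and $r>0$. A flow $p\in Q$ is *$r$-isolated in $Q$* if there is a *witness* $y\in\mathbb R^E$ such that

$$y(C)\ge\sqrt{a(C)}\ \text{ for every cycle $C$ of }G_p,\qquad y(q\oplus p)\le r\ \text{ for every }q\in Q.$$

Let $I_r(Q)$ be the set of such flows.

In words, some weighting makes every departure from $p$ cost at least its own standard error, while keeping all of $Q$ within $r$ of $p$. The definition involves no measurements, and different flows may have different witnesses.

We measure distance by $d(p,q)=\sqrt{a(p\oplus q)}$. Let $h_n$ be the $n$th harmonic number, and put

$$\alpha=4h_n\log_2n,\qquad \ell=\lfloor\log_2 n\rfloor+1,\qquad \kappa_0=27\ell\alpha\sqrt{\ln(N+1)}.$$

Let $\kappa=1+\frac12\kappa_0\ln N$, so that $\kappa^2=O(\log^9N)$.

*Theorem 3.3:* For every $Q\subseteq\mathcal F$ and $r>0$:

(a) If $U\subseteq I_r(Q)$ has all pairwise distances greater than $\varepsilon>0$, then $|U|\le\exp\big((\kappa_0r/\varepsilon)^2\big)$.

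(b) If $\xi$ satisfies (1) and $u\ge\kappa$, then with probability at least $1-2e^{-u^2}$, all $p,q\in I_r(Q)$ satisfy $|\langle\xi,p-q\rangle|\le c_0ur$. Here $c_0$ is an absolute constant.

The proof uses the witness of one isolated flow to find cuts on which most other candidates differ from it in few links. Fixing those links splits the network, and a new isolated flow is chosen from the survivors. After $\ell$ rounds, the survivors are close together.

Algorithm 1 alternates this pruning with ordinary elimination. Let $r_j=2^{-j}\sum_e\sqrt{a_e}$ and $J=\lceil\log_2(r_0/\sqrt{a_{\min}})\rceil$.

**Algorithm 1** Prune$(b,u)$

1. Set $\sigma=8c_0u/\sqrt b$ and $Q_0=\mathcal P$.
2. For $j=0,\dots,J-1$:
   - Set $I_j=I_{r_j}(Q_j)$.
   - Estimate the link means from $b$ new sweeps.
   - Let $Q_{j+1}$ consist of the flows in $I_j$ whose estimated weight is within $\sigma r_j/8$ of the least in $I_j$.
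3. Return any member of the last nonempty set among $Q_0,\dots,Q_J$.

The online algorithm, *Isolated Flow Routing (IFR)*, proceeds in epochs $i=0,1,\dots$. Epoch $i$ runs Prune$(2^i,u_i)$ with $u_i^2=\kappa^2+\ln J+2i$, and meanwhile routes on the output of epoch $i-1$. Epoch 0 routes arbitrarily. IFR needs neither the gaps nor the horizon.

*Theorem 3.4:* Under (1), on every network and for every $T$, IFR satisfies

$$\mathbb E[\mathcal R_T]=O\big(\Lambda^{11}\tau\gamma+\Lambda\tau\Delta_{\max}\big).\tag{5}$$

Moreover, let $0<\delta<1$ and $u^2=\kappa^2+\ln(2J/\delta)$. If $b\ge64c_0^2u^2\theta$, then Prune$(b,u)$ returns $p^*$ with probability at least $1-\delta$.

*Remark:* The second statement uses $\tilde O(1+\theta)$ sweeps at constant confidence. With Gaussian weights, reversing the sign of the hardest $\Delta_C$ costs only $2/\theta$ in KL divergence per sweep. So $\Omega(\theta)$ sweeps are needed even to distinguish those two instances. Note that Prune finds the optimum but does not certify it.

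*2) Regret Lower Bound:* By (4), the leading term of (5) is $\tilde O(\rho/\Delta_{\min})$. No network or schedule allows substantially less.

*Theorem 3.5:* Fix any network and fixed schedule, with $\mathcal P=\mathcal F$ and independent unit-variance Gaussian weights. Let $0<\Delta\le\sqrt{a_{\min}/8}$. For every routing rule there are means in $[-1,1]^E$ with $\Delta_{\min}\ge\Delta$ and

$$\sup_T\mathbb E[\mathcal R_T]\ge\frac{\rho}{256\,\Delta\log_2(2N)}.$$

## IV. Multi-Source Learning

Now let $S$ sources, possibly co-located, each need one route, with the routes link-disjoint. Weights lie in $[0,1]$. Let $\mathcal P_f$ be the set of simple paths from source $f$ to its destination. These paths have at most $H$ links, and every link lies on one of them. The sources share their measurements and send $S$ probes per slot in total.

### A. One Destination

With a common destination, joint routings are flows. We take $\mathcal P$ to be the set of joint routings, which contains $p^*$ because weights are nonnegative.

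*1) Algorithm and Regret Upper Bound:* Each source cycles through a list of $\tau=N+1$ of its own paths. Call the lists *stable* if no source can increase $\sum_e h_{m_e}$ by changing one entry, where $h_0=0$. Any sequence of unilateral improvements ends in stable lists. Only the counts $m_e$ need to be shared for this, as in the uncoordinated probing of [1].

*Corollary 4.1:* With stable lists, the regret of IFR, summed over all sources, is

$$\tilde O\Big(\frac{N}{\Delta_{\min}}+N\Delta_{\max}\Big)\quad\text{or}\quad\tilde O\Big(\frac{NH}{\Delta_{\min}}+N\Delta_{\max}\Big)$$

for independent or arbitrarily correlated links, respectively. The hidden factors are polynomial in $\log(N+1/\Delta_{\min})$.

*2) Regret Lower Bound:* The leading terms are necessary even if a coordinator places all probes adaptively.

*Theorem 4.2:* Let $S,H\ge1$ and $W\ge2$ be integers, $N=SWH$, and $0<\Delta\le1/4$. There is an acyclic network with these parameters on which every policy has $\sup_T\mathbb E[\mathcal R_T]\ge N/(1536\Delta)$ for some independent link weights with $\Delta_{\min}=\Delta$. With correlated weights the bound is $NH/(1536\Delta)$.

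*Remark:* For $S=1$ on acyclic networks, these two results determine, up to logarithms, the leading term left open in [1].

### B. Two Destinations

If each source must reach a specified one of two destinations, the joint routings no longer form a single-commodity flow problem. Let $\Delta_{\min}$ now denote the gap between the two best joint routings.

*Theorem 4.3:* For infinitely many $N$ there is an acyclic two-destination network with $N$ links, $S=\Theta(N)$ and $H=O(1)$ that has the following property. For $0<\Delta\le1$, every policy, even with adaptive and coordinated probes, has $\sup_T\mathbb E[\mathcal R_T]=\Omega(N^2/\Delta)$ for some independent Bernoulli weights with $\Delta_{\min}\ge\Delta$.

*Remark:* At $\Delta=1/N$ this is $\Omega(N^3)$, whereas Corollary 4.1 gives $\tilde O(N^2)$ for one destination. A second destination lets capacity constraints encode an error-correcting code, all of whose words can be clear optima.

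## V. Conclusion

For unit-capacity single-commodity routing, the exponential number of routings costs only polylogarithmic factors in regret. This fails with two destinations. Our algorithm enumerates flows, and we have not optimized its logarithmic factors. It remains open whether (5) is attainable in polynomial time, and whether it extends to general capacities.

## Appendix: Proofs

### A. Proof of Theorem 3.3

Given an ordered partition of the nodes, call an arc *backward* if it goes from a later part to an earlier one.

*Lemma A.1:* Let a digraph on $n\ge2$ nodes have arc lengths $y\ge0$, and let $s>0$. There is a random ordered partition of its nodes into *clusters* such that:

(i) $\operatorname{dist}(v,w)\le s$ whenever $v$ and $w$ share a cluster;

(ii) each arc $e$ is backward with probability at most $\alpha y_e/s$.

*Proof:* Distances are always taken in the whole graph. We partition a set $X$ recursively, starting with all nodes. Call $z\in X$ an *out-center* if at most $|X|/2$ nodes $v\in X$ have $\operatorname{dist}(z,v)\le s/2$. Define *in-centers* symmetrically.

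Draw $R$ uniformly from $[0,s/2]$. Independently, put in uniformly random order the radius-$R$ out-balls of the out-centers and the radius-$R$ in-balls of the in-centers. Assign each node of $X$ to the first ball containing it. The unassigned nodes form one cluster. None of them is a center, so for any two of them the radius-$s/2$ out-ball of the first meets the radius-$s/2$ in-ball of the second. This gives (i).

List the in-ball groups in the drawn order, then the cluster, then the out-ball groups in reverse order. Recurse on each group, which has at most $|X|/2$ nodes.

An arc $e=(v,w)$ becomes backward at this step only if $v$ is assigned to an out-ball that misses $w$, or $w$ is assigned to an in-ball that misses $v$. Consider the out-center $z$ with the $j$th smallest value of $\operatorname{dist}(z,v)$. For $z$ to cause the first event, $R$ must lie in an interval of length $y_e$ starting at $\operatorname{dist}(z,v)$, and $z$ must precede the $j-1$ closer out-centers. This has probability at most $2y_e/(sj)$.

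Summing over $j$ and over both events gives $4h_ny_e/s$. An arc takes part in at most $\log_2n$ steps, which proves (ii). ∎

*Proof of part (a):* If $p\in I_r(Q)$ has witness $y$ and $q\in Q$, splitting $q\oplus p$ into cycles gives

$$d(p,q)\le\sum_C\sqrt{a(C)}\le y(q\oplus p)\le r.\tag{6}$$

So we may assume $\varepsilon\le r$ and $U\ne\emptyset$. A witness has no negative cycles. Adding potential differences therefore makes it nonnegative without changing its sum on any balanced set. We take all witnesses nonnegative. Put

$$s=\frac{\varepsilon^2}{80\ell\alpha r},\qquad k=\frac{9\alpha r}{s}.$$

We construct $U=U_0\supseteq\dots\supseteq U_\ell$. At stage $i$ we keep disjoint *open* sets of nodes, each of size at most $n/2^i$, with the following invariant:

> All flows in $U_i$ agree on every link that crosses the boundary of an open set.

Initially $V$ is the only open set.

*Step 1: cutting.* Choose $p_i\in U_i$ with witness $y$, and apply Lemma A.1 to $G_{p_i}$. For $q\in U_i$, let $B(q)$ be the number of backward arcs in $q\oplus p_i$. Then $\mathbb E B(q)\le\alpha r/s$. Fix a partition for which the average of $B(q)$ over $U_i$ is at most $\alpha r/s$.

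Split each open set $X$ into $X^-,X^0,X^+$. Here $X^0$ is the intersection of $X$ with a median cluster, chosen so that the earlier part $X^-$ and the later part $X^+$ each have at most $|X|/2$ nodes. Let $F_i$ consist of all links joining different parts of one open set, together with all links having $y_e>s$.

By the invariant, the arcs of $q\oplus p_i$ inside $X$ form a balanced set. Those entering $X^-$ are backward, and equally many leave $X^-$. Those leaving $X^+$ are backward, and equally many enter $X^+$. Hence

$$|F_i\cap(q\oplus p_i)|\le4B(q)+r/s.$$

By Markov's inequality, this is at most $k$ for at least half of $U_i$. There are at most $(N+1)^k$ sets of at most $k$ links. So there is $U_{i+1}\subseteq U_i$ whose members all have the same set $F_i\cap(q\oplus p_i)$, of size at most $k$, and

$$|U_{i+1}|\ge\frac{|U_i|}{2(N+1)^k}.\tag{7}$$

The nonempty sets $X^-$ and $X^+$ become the new open sets, and the invariant is preserved.

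*Step 2: variation inside the median clusters.* Let $E_i$ be the set of links outside $F_i$ with both ends in one set $X^0$. We claim that

$$a\big(E_i\cap(q\oplus p_i)\big)\le40\alpha sr\qquad\text{for all }q\in U_{i+1}.\tag{8}$$

Let $P$ be a path or cycle of $G_{p_i}$ whose ends share a cluster. Close it with a path of length at most $s$, and split the resulting closed walk into cycles. These cycles cover $P$, so the witness property gives

$$\sqrt{a(P)}\le y(P)+s.\tag{9}$$

Now split $q\oplus p_i$ into cycles. Their arcs in $E_i$ form whole cycles and maximal paths. Each such path is followed by its own arc of $F_i$, so there are at most $k$ paths.

Traverse each of these paths and cycles, ending a piece as soon as its length reaches $s$. Arcs of $E_i$ have length at most $s$, so each completed piece $P$ has $s\le y(P)\le2s$. By (9), $a(P)\le9s^2\le9s\,y(P)$. The completed pieces therefore contribute at most $9sr$.

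Each path or cycle leaves at most one remainder, of length less than $s$, and by (9) its $a$-weight is at most $4s^2$. The remainders of paths contribute at most $4ks^2=36\alpha sr$. A cycle with $y(C)\ge s$ has a remainder of weight at most $4s\,y(C)$. A cycle with $y(C)<s$ has $a(C)\le y(C)^2\le s\,y(C)$. So the remainders of cycles contribute at most $4sr$. Since $\alpha\ge6$, we obtain (8).

*Step 3: counting.* After $\ell$ stages no open set remains, so every link belongs to some $F_i$ or $E_i$. Any $q,q'\in U_\ell$ agree on every $F_i$. By (8),

$$a(q\oplus q')\le80\ell\alpha sr=\varepsilon^2.$$

Hence $|U_\ell|=1$. Since $k=720\ell\alpha^2r^2/\varepsilon^2$ and $\varepsilon\le r$, (7) gives

$$\ln|U|\le\ell\big(\ln2+k\ln(N+1)\big)\le(\kappa_0r/\varepsilon)^2.\qquad∎$$

*Proof of part (b):* We use the tail form of Dudley's inequality [17, Theorem 8.1.6]. Suppose a process has increments of sub-Gaussian norm $O(d(p,q))$, and let $\mathcal N(\varepsilon)$ be the covering number of its index set. With probability at least $1-2e^{-u^2}$, its oscillation is at most an absolute constant times

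$$\int_0^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+u\cdot\text{diameter}.$$

By (1), this applies to $\langle\xi,p\rangle$ on $I_r(Q)$. By (6), the diameter is at most $r$. A maximal separated set is a cover and $|\mathcal F|\le2^N$, so $\ln\mathcal N(\varepsilon)\le\min\{N,(\kappa_0r/\varepsilon)^2\}$. Splitting the integral at $r/\sqrt N$ bounds it by $r+\frac12\kappa_0r\ln N=\kappa r\le ur$. ∎

### B. Proof of Theorem 3.4

*Lemma B.1:* If $u\ge\kappa$, then with probability at least $1-2Je^{-u^2}$ the output $\hat q$ of Prune$(b,u)$ has $\Delta_{\hat q}\le\sigma^2\gamma/4$, and equals $p^*$ if $\sigma^2\theta\le1$.

*Proof:* The set $I_j$ is determined by earlier rounds. The estimation error in round $j$, multiplied by $\sqrt b$, is independent of those rounds and satisfies (1). By Theorem 3.3(b), with the stated probability, every round $j$ estimates all weight differences within $I_j$ to accuracy $c_0ur_j/\sqrt b=\sigma r_j/8$. Assume this event.

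Call an index $j$ *good* if $p^*\in Q_j$ and $\Delta_q\le\sigma r_j/2$ for all $q\in Q_j$. If $p^*\in I_j$, then $j+1$ is good. Indeed, $p^*$ survives the elimination, and every survivor has $\Delta_q\le\sigma r_j/4=\sigma r_{j+1}/2$.

The witness $y_e=\sqrt{a_e}$ shows that $p^*\in I_0$, so index 1 is good. Let $j\le J$ be the largest good index. The sets are nested, so $\hat q\in Q_j$.

Define the residual costs $\tilde l_e=(1-2p_e^*)l_e$, so that $\tilde l(q\oplus p^*)=\Delta_q$. Let $z$ attain the minimum in (2), and set $y=\tilde l/\sigma+\sigma z/4$. Every rerouting satisfies

$$y(C)\ge\frac{\Delta_C}{\sigma}+\frac{\sigma a(C)}{4\Delta_C}\ge\sqrt{a(C)},$$

and every $q\in Q_j$ satisfies $y(q\oplus p^*)\le r_j/2+\sigma\gamma/4$.

Suppose $j<J$. Then $p^*\notin I_j$, so $y$ is not a witness, which forces $r_j<\sigma\gamma/2$. Hence $\Delta_{\hat q}\le\sigma r_j/2<\sigma^2\gamma/4$.

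Suppose $j=J$. Then $\Delta_{\hat q}\le\sigma\sqrt{a_{\min}}/2$. If $\hat q\ne p^*$, any cycle $C$ in a decomposition of $\hat q\oplus p^*$ gives $\gamma\ge z(C)\ge a_{\min}/\Delta_{\hat q}$. Hence $\Delta_{\hat q}\le\sigma^2a_{\min}/(4\Delta_{\hat q})\le\sigma^2\gamma/4$.

Finally, suppose $\sigma^2\theta\le1$. Then $\tilde l/\sigma$ is a witness at every good index, so $j=J$. Every $q\ne p^*$ has $\Delta_q\ge\sigma\sqrt{a_{\min}}$, so $\hat q=p^*$. ∎

The second statement of the theorem follows directly. For the first, note that epoch $i$ has $\sigma_i^2=64c_0^2u_i^22^{-i}$ and fails with probability at most $2e^{-2i}$. Its output is used for $2^{i+1}J\tau$ slots. Therefore

$$\mathbb E[\mathcal R_T]\le J\tau\Delta_{\max}\Big(1+4\sum_{i\ge0}2^ie^{-2i}\Big)+32c_0^2J\tau\gamma\sum_{i:\,\sigma_i^2\theta>1}u_i^2 .$$

The last sum involves only $i=O(\Lambda)$, and for these $u_i^2=O(\Lambda^9)$. Since $J=O(\Lambda)$, we obtain (5). ∎

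### C. Proof of Proposition 3.1

Join the source to the destination by two branches. The first is a path of $k$ deterministic links of total weight $k/2-\Delta$. The second has $k$ hops, each with two parallel links: one of constant weight $1/2$ and one Bernoulli$(1/2)$.

After $t\ge N+1$ slots, each random link has between 1 and $t$ samples. Applying the Paley–Zygmund inequality to the squared error, and using symmetry, its empirical mean is at most $1/2-1/(4\sqrt t)$ with probability at least $3/32$. So with probability at least $1/16$, at least $k/32$ links have this property.

On that event the second branch is chosen whenever $t<(k/(128\Delta))^2$. The regret is thus at least $\frac{\Delta}{16}\big((k/(128\Delta))^2-N-1\big)=\Omega(N^2/\Delta)$. ∎

### D. Proof of Theorem 3.5

Choose $D=p\oplus q$ with $\tau a(D)=\rho$. The set $D$ is balanced in $G_p$. Any other balanced orientation of $D$ differs from this one on a balanced set. It is therefore the residual orientation of a flow that agrees with $p$ outside $D$.

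As an undirected multigraph, $D$ has even degrees. Partition it by repeatedly removing an undirected cycle of least $a$-weight. There are at most $N/2$ cycles, so those lighter than $a(D)/N$ carry at most half the weight. Group the others dyadically. We obtain $\omega>a_{\min}$ and cycles $C_1,\dots,C_m$ with weights in $[\omega,2\omega)$ such that

$$m\omega\ge\frac{a(D)}{4\log_2(2N)}.$$

Let $D'$ be their union. Every undirected cycle in $D'$ has weight at least $\omega$, because it was available when the first $C_i$ was removed.

Orient the remaining cycles once and for all. Each $x\in\{0,1\}^m$ chooses directions for $C_1,\dots,C_m$, and thereby a flow $p^x$. Define

$$l^x_e=(1-2p^x_e)\cdot\begin{cases}\Delta a_e/\omega,&e\in D',\\ \Delta,&e\notin D'.\end{cases}$$

Any flow $g$ has excess weight $\sum_{e\in g\oplus p^x}|l_e^x|$. Hence $p^x$ is optimal and $\Delta_{\min}\ge\Delta$. Also $|l^x_e|\le2\Delta\le1$.

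Let $x$ and $x'$ differ only in coordinate $i$. For any flow, its excesses on $C_i$ under the two instances sum to $\Delta a(C_i)/\omega\ge\Delta$. The KL divergence per sweep is $2\Delta^2a(C_i)/\omega^2\le4\Delta^2/\omega$. By Pinsker's inequality, the total variation distance is at most $1/2$ throughout the first $\lfloor\omega/(8\Delta^2)\rfloor\ge\omega/(16\Delta^2)$ sweeps.

Averaged over $x$, each $C_i$ therefore contributes at least $\Delta/4$ per slot during this period. The total is at least $\tau m\omega/(64\Delta)$, which proves the theorem. ∎

### E. Proof of Corollary 4.1

Let $g_f=\max_{P\in\mathcal P_f}\sum_{e\in P}1/(m_e+1)$. Replacing a list entry $P'$ by $P$ increases $\sum_e h_{m_e}$ by at least $\sum_{e\in P}1/(m_e+1)-\sum_{e\in P'}1/m_e$. Stability thus gives $g_f\le\sum_{e\in P'}1/m_e$ for every entry $P'$ of source $f$.

Summing over all entries of all lists gives $\tau\sum_fg_f\le N$. Hence every $g_f<1$, so every link is measured. Each $q\in\mathcal P$ then satisfies

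$$\sum_{e\in q}\frac1{m_e}\le2\sum_fg_f\le\frac{2N}{\tau}.$$

So $\rho\le N$ for independent links and $\rho\le NH$ for correlated links. Since $1\le m_e\le N(N+1)$, we have $\Lambda=O(\log(N+1/\Delta_{\min}))$. Now apply (4) and (5). ∎

### F. Proof of Theorem 4.2

Give each source $W$ private disjoint paths of $H$ links. Independently for each source, choose one *good* path uniformly at random. Links are Bernoulli with mean $1/2$, except that links on good paths have mean $1/2-\Delta/H$. In the correlated case, all links of a path share one draw. The KL divergence from a probe of an ordinary path to a probe of a good path is at most $K$, where $K=3\Delta^2/H$ for independent links and $K=3\Delta^2/H^2$ for correlated links.

Fix an integer $0\le t\le W/(64K)$, a source $f$, and the good paths of the other sources. Stop the process after slot $t$, or just before the $(8t+1)$th probe of the paths of $f$ if that comes first. Let $\mathbb P_w$ be its law when path $w$ of $f$ is good, and $\mathbb P_0$ its law when none is. Let $A_w$ be the event that the process is not stopped early and $f$ routes on $w$ in slot $t+1$.

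The events $A_w$ are disjoint, and $\sum_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le8tK$. By the inequalities of Pinsker and Jensen,

$$\frac1W\sum_w\mathbb P_w(A_w)\le\frac1W+\sqrt{\frac{4tK}{W}}\le\frac34.$$

At most $S/8$ sources receive more than $8t$ probes. So in expectation at least $S/8$ sources are misrouted in slot $t+1$. Summing over $t$ gives regret at least $S\Delta W/(512K)$, as claimed. ∎

### G. Proof of Theorem 4.3

By [18], there are constants $\beta>0$ and $w$ such that, for infinitely many $k$, some binary parity-check code of length $k$ has the following properties. It has at least $2^{\beta k}$ words and minimum distance at least $\beta k$. Each check involves at most $w$ bits, and each bit is in at most $w$ checks.

*The network.* For each bit $i$, create a group of two *lanes*, $(i,0)$ and $(i,1)$. For each check $j$, create a group with one lane $(j,\pi)$ for each assignment $\pi$ of its bits that satisfies it. A group with $g$ lanes has a node holding $g-1$ sources for destination $d_1$. Its lanes are internally disjoint paths from that node to $d_1$.

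For each check $j$, bit $i$ in that check, and $c\in\{0,1\}$, create a source $s_{ijc}$ for destination $d_2$. It owns one link, called a *port*, on lane $(i,c)$ and on each lane $(j,\pi)$ with $\pi_i\ne c$. Add a link from $s_{ijc}$ to the tail of each of its ports, and a link from the head of every port to $d_2$.

Ports are node-disjoint and are never the first or last link of a lane. Pad all lanes to the same constant length. The network is acyclic, with $N,S=\Theta(k)$ and $H=O(1)$.

*Routings correspond to codewords.* The sources for $d_1$ leave exactly one lane free in each group. The free lanes define a word $x$ and assignments $\pi^j$. Source $s_{ijc}$ must use one of its own ports, so $x_i=c$ or $\pi_i^j\ne c$. Taking $c=\pi_i^j$ gives $x_i=\pi_i^j$. Hence $x$ is a codeword and determines every $\pi^j$.

Conversely, for a codeword $x$, each source for $d_2$ has exactly one free port. Every free port is therefore used by its owner, who must then go directly to $d_2$. So each codeword $x$ gives exactly one routing $p^x$, and all routings use equally many links.

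*The instances.* Put $\eta=\Delta/(\beta k)$. In instance $x$, all links are independent Bernoulli$(1/2)$, except that the first link of each lane $(i,x_i)$ has mean $1/2+\eta$. The excess weight of $p^{x'}$ is $\eta$ times the Hamming distance between $x$ and $x'$. Hence $p^x$ is optimal and $\Delta_{\min}\ge\Delta$.

A probe contains at most one first link of a lane, so its KL divergence from fair coins is at most $4\eta^2$. For a uniformly random codeword, $t$ slots therefore reveal at most $4St\eta^2$ nats about it. By Fano's inequality, the next routing is wrong with probability at least

$$1-\frac{4St\eta^2+\ln2}{\beta k\ln2}.$$

For large $k$, this is at least $1/2$ during the first $\Omega(k^2/\Delta^2)$ slots. Each error costs at least $\Delta$, so the regret is $\Omega(N^2/\Delta)$. ∎
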